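# The Limits of Beating SGD: Learning SVMs from Preprocessed Examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sublinear-time methods learn a linear SVM of norm $B$ on separable data to error $\delta$ in time $\tilde O(B^2d+B^4/\delta)$. We show that the second term survives preprocessing of the individual examples. Let each example be converted for free, by any rule independent of the source distribution, into a table of $S$ bits. Assume that $B$ and $1/\delta$ exceed an absolute constant, and that $d/B^2$ and $S/B^4$ exceed a fixed polylogarithm of $B/\delta$. Then the number of bits a learner must read is
$$\tilde\Theta\Big(\frac{B^2}{\delta}+\frac{B^4}{\delta\log S}+B^4\Big).$$
The lower bound allows arbitrary predictors and unlimited data. It extends to the hinge risk on noisy data, and to jointly encoded blocks whose size is at most a small constant over the target risk.

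## 1 Introduction

Hazan, Koren and Srebro [18], building on Clarkson, Hazan and Woodruff [12], showed that a linear SVM can be trained without reading the whole training set. Suppose that some predictor of norm $B$ has hinge risk $R^*$, and that we want error $R^*+\delta$ with $\delta=\Omega(R^*)$. Stochastic gradient descent (SGD) reads about $B^2d/\delta$ features. Their algorithm, SIMBA, reads
$$\tilde O\big(B^2d+B^4/\delta\big).\tag{1}$$

How much of (1) is due to learning, and how much to the way the data is stored? The first term is due to storage: it disappears if each example is kept together with a random projection [4]. The second term pays for inspecting $B^2/\delta$ examples at $B^2$ accesses each, only to find that nearly all of them are already classified well. That finding is a single bit per example. One might hope that hash codes, sampling trees, or a large bank of precomputed nonlinear features would supply it more cheaply.

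We prove that they cannot. We let every example be encoded in advance, for free, by an arbitrary rule that does not depend on the source distribution. Once $d$ is slightly larger than $B^2$, any learner still makes $\tilde\Omega(B^4/\delta)$ accesses to encodings of polynomial size and logarithmic word length. Saving a factor $K$ on this term with single-bit accesses takes $2^{\tilde\Omega(K)}$ bits per example, and a table-lookup version of SGD attains this tradeoff. For the goal of low hinge risk, we also determine the dependence on the noise level. With small encodings, the answer is the smaller of SGD's runtime and the dimension-free term of SIMBA's runtime. The exact parameter range is given in Section 2.

The closest earlier lower bound is that of [12], on the number of matrix entries needed to estimate the margin of a given data set. It works by planting an entry that is hard to find, so it depends on the storage format. Lower bounds for learning from few attributes [8, 10, 17] or few kernel evaluations [9] also fix the form of access.

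Bounds on communication do not fix the format. They are known for distributed learning and estimation [2, 5, 7], for distributed optimization on worst-case inputs [14], and for classifying a single point with a margin [15]. Our bound needs two things together: i.i.d. examples, and a charge for what the learner must *tell each example* in order to inspect it. If the learner could broadcast, $\tilde O(B^4+B^2/\delta)$ bits would suffice (Section 5). Hence no argument that is valid in the blackboard model, such as that of [7], can by itself give $B^4/\delta$. To our knowledge, this lower bound and the resulting tradeoff are new.

## 2 The Learning Problem

Examples $(\mathbf x,y)$, with $\mathbf x\in\mathbb R^d$, $\|\mathbf x\|\le1$ and $y\in\{\pm1\}$, are drawn i.i.d. from an unknown distribution. The hinge risk of $f:\mathbb R^d\to\mathbb R$ is $R_{\rm hinge}(f)=\mathbb E[1-yf(\mathbf x)]_+$. A distribution is *admissible* if some linear predictor of norm at most $B$ has hinge risk at most $R^*$.

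A learner knows $B$, $R^*\ge0$ and $\delta>0$. It is *successful* if, on every admissible distribution, with probability at least $1/2$ it returns an $f$ with $R_{\rm hinge}(f)\le R^*+\delta$. The function $f$ need not be linear. We treat classification error in Section 5. Write
$$\varepsilon=R^*+\delta,\qquad M=\frac{B^2\varepsilon^2}{\delta^2},\qquad N=\frac M\varepsilon,\qquad D=\min\{d,M\},\qquad\Lambda=\ln\frac B\delta .$$
Here $N$ is the sample size used in [18], and $D$ is the dimension left after a random projection. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ in our results hides powers of $\Lambda$ only. Entropies are in nats.

**Preprocessed examples.** An unlimited supply of examples is divided into *blocks* of $k$. The main case is $k=1$. An encoding rule maps each block, labels included, to $S\ge2$ cells of $\omega$ bits. The rule is the same for all blocks. It may depend on the parameters and on random bits shared with the learner, but not on the source distribution. A *probe* reads one cell of one block. Probes are adaptive, and we count their worst-case number. All computation is free.

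**Protocols.** We prove the lower bound in a more permissive model. In one step, the learner chooses a block and sends it a possibly empty binary string. The block replies with one bit. The reply is computed, by a rule common to all blocks, from the block's examples, the strings it has received, and shared or private random bits. We consider three worst-case costs:

- $n$, the number of blocks contacted;
- $U$, the number of reply bits;
- $C$, the total number of bits sent in both directions.

Clearly $n\le U\le C$. A probe is simulated by sending an address and collecting $\omega$ replies, as in [20]. So $T$ probes give a protocol with
$$n\le T,\qquad U\le\omega T,\qquad C\le(\lceil\log_2S\rceil+\omega)T.\tag{2}$$

Our standing assumptions, with $B_0$ a sufficiently large absolute constant, are
$$B\ge B_0,\qquad k\varepsilon\le1/20,\qquad d\ge40B^2\Lambda^2.\tag{3}$$

## 3 Overview: Data Processing Inequalities and Our Approach

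For $u\in\{\pm1\}^m$, let $\mathcal N_r(u)$ be the product distribution on $\{\pm1\}^m$ with mean $ru$. In this overview we consider separable data and $k=1$, and ignore logarithms. Then $r\approx1/B$ and $m\approx B^2$.

### Distributed estimation

Suppose that many parties hold independent samples from $\mathcal N_r(v)$. The distributed data processing inequality of [7] says, roughly, that each bit they send carries $O(r^2)$ information about $v$. Learning a constant fraction of $v$ therefore costs $m/r^2\approx B^4$ bits. This accounts for the examples that change the predictor. It does not account for the cost of finding them.

### Testing correlation

Suppose that Alice holds a uniform $u$, and Bob holds a vector that is either drawn from $\mathcal N_r(u)$ or independent of $u$. They need $\Omega(1/r^2)$ bits to decide which. This is the Gap-Hamming phenomenon [11]. We use the sharper form of Hadar, Liu, Polyanskiy and Shayevitz [16], which bounds the divergence between the two transcript distributions by $r^2$ times the information exchanged.

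### Our approach

We place the positive examples in two clusters. A *common* cluster is correlated with a hidden vector $u$. A *rare* cluster, of mass about $\delta$, is correlated with another hidden vector $v$. Negative examples are uniform. Putting the relevant information on a small mass is the classical device of [13]. Our version has the additional property that an example cannot tell which cluster it belongs to.

The learner has to acquire about $B^2$ bits of information on $v$, and only rare examples carry any. It may well know $u$, but using this knowledge on a given example is a correlation test. We show that, up to length about $B^2$, conversations with rare examples are on average no longer than a constant times those with common ones. Only an $O(\delta)$ fraction of the effort can thus be aimed at the rare cluster, and the cost $B^4$ becomes $B^4/\delta$.

## 4 Construction and Analysis

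The construction has parameters $0<s\le r$ and $p$, chosen below. Put
$$\kappa=s/r,\qquad q=(1+2\kappa)p,\qquad m=\lceil320\Lambda/r^2\rceil .$$
For $a,b\in\{\pm1\}^m$ let $\mathbf x(a,b)=(0,\,1,\,a/\sqrt m,\,b/\sqrt m)/\sqrt3$, padded with zeros. Given $u,v\in\{\pm1\}^m$, the distribution $P_{u,v}$ first draws a *type*. With probability $1-1/k$ the example is the *filler* $(\mathbf e_1,+1)$. Otherwise it is $(\mathbf x(a,b),y)$, with $a$ and $b$ independent as follows.

| type | probability | $y$ | $a$ | $b$ |
|---|---|---|---|---|
| negative | $p$ | $-1$ | uniform | uniform |
| rare | $q$ | $+1$ | uniform | $\mathcal N_s(v)$ |
| common | $1/k-p-q$ | $+1$ | $\mathcal N_r(u)$ | uniform |

The statistic
$$g=\frac{\langle u,a\rangle+\langle v,b\rangle}{rm}$$
has mean $0$, $\kappa$ and $1$ on these three types. Call an example *atypical* if $g$ is more than $1/4$ away from the mean for its type. By Hoeffding's inequality this has probability at most $2e^{-r^2m/64}\le\tau:=2e^{-5\Lambda}$. Our hard distribution $\mathcal D_{u,v}$ is $P_{u,v}$ with every atypical example replaced by the filler.

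The parameters depend on the noise level.

- **Low noise**, $R^*\le10\delta$: take $p=\varepsilon$ and $r=s=12/B$.
- **High noise**, $R^*>10\delta$: take $p=(\varepsilon+\delta)/2$, $s=18\delta/(pB)$ and $r=\max\{2s,\sqrt{1300\Lambda/d}\}$.

Finally, set
$$\Lambda_0=\ln\frac{4\varepsilon}\delta,\qquad\Gamma=\frac1{r^2\Lambda_0},\qquad L=\Big\lfloor\frac1{16r^2}\Big\rfloor,\qquad\ell=\min\{k,\lceil2\ln M\rceil\}.$$

**Lemma 4.1.** *Under (3), $2m+2\le d$ and every $\mathcal D_{u,v}$ is admissible. Moreover,*
$$p\le\varepsilon\le2p-\delta,\qquad r\le\frac{12}B,\qquad s\le\frac{132}{\sqrt M},\qquad\Gamma=\Omega(B^2),\qquad\Gamma=\Omega(D/\Lambda^2).$$

In particular $q\le3\varepsilon$, and the common type has probability at least $4/(5k)$. For large $B_0$ we also have $mr^2\le321\Lambda$, $m/L=O(\Lambda)$, $\ell=O(\Lambda)$ and $\ell s\le1/8$.

The next lemma shows that any good predictor, linear or not, says a lot about $v$.

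**Lemma 4.2.** *Fix $f$ and $u$. The fraction of $v\in\{\pm1\}^m$ for which $f$ has hinge risk at most $\varepsilon$ under $\mathcal D_{u,v}$ is at most $e^{-\Gamma/8}$.*

For the remaining two lemmas, let $u,v$ be uniform and independent, and run a deterministic protocol on blocks $X_1,\dots,X_n$ drawn from $P_{u,v}$. Let $\Pi$ be the full transcript and $Z$ the vector of the $nk$ types. Call a value $z$ of $Z$ *uncrowded* if no block has more than $\ell$ rare examples. For a block $\beta$, let $Y_\beta$ consist of the $b$-parts of its rare examples. Let $C_\beta$ be the number of bits exchanged with it, and let $\bar C_\beta=\min\{C_\beta,L\}$. Subscripts on $I$ indicate values that are held fixed.

**Lemma 4.3.** *For every $u$ and every uncrowded $z$,*
$$I_{u,z}(v;\Pi)\le9\ell^2s^2\;\mathbb E_v\sum_\beta I_{u,v,z}(Y_\beta;\Pi).$$

This is a version of the inequality of [7], proved by flipping one coordinate at a time, as in [1]. The next lemma is the central step.

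**Lemma 4.4 (Rare examples cannot be favored).** *Let $\Lambda'=2$ if $k=1$, and $\Lambda'=2+321\Lambda$ otherwise. For every example $i$ in a block $\beta$,*
$$\mathbb E[\bar C_\beta\mid Z_i=\text{rare}]\le5\,\mathbb E[\bar C_\beta\mid Z_i=\text{common}]+\Lambda'.$$

These lemmas give our main theorem. We outline its proof here. Appendix A has complete proofs of the theorem and all the lemmas.

**Theorem 4.5 (Main).** *Under (3), every successful protocol satisfies*
$$C=\Omega\Big(\frac{ND}{k\Lambda^7}\Big),\qquad U=\Omega\Big(\frac{\varepsilon ND}{\Lambda^4}\Big),\qquad n=\Omega\Big(\frac N{k\Lambda^5}\Big).$$
*If $k=1$ and $R^*\le10\delta$, then moreover $C=\Omega\big(B^4/(\delta\Lambda)\big)$.*

*Proof (sketch).* By Lemma 4.2, the transcript has $\tilde\Omega(D)$ information about $v$. By Lemma 4.3, it then has $\tilde\Omega(MD)$ information about the rare examples. The rare examples of an uncrowded block hold only $\tilde O(L)$ bits, so this information is governed by the truncated lengths $\bar C_\beta$ of the blocks that contain them. By Lemma 4.4, those lengths sum in expectation to $\tilde O(k\varepsilon C)$. Hence $C=\tilde\Omega(MD/(k\varepsilon))$. □

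The bound on $n$ is the familiar sample complexity, and the bound on $U$ is of the kind known for distributed estimation. The new content is the bound on $C$. For $k=1$ it says that the learner pays as much as it would to read all $D$ coordinates of all $N$ examples.

**The $\ell_1$ case.** An extension to $\ell_1$ regularization is proposed in [18]. Theorem 4.5 holds unchanged under the constraints $\|\mathbf x\|_\infty\le1$ and $\|\mathbf w\|_1\le B$. Indeed, take $\mathbf x(a,b)=(0,1,a,b)$. The predictors in the proof of Lemma 4.1 then have $\ell_1$ norm at most $3+2B/3$, and no other step uses the geometry.

## 5 Runtime Analysis for Learning

We now return to probes. The matching upper bound combines three standard ideas: random projection [4], online gradient descent [23], and the "Four Russians" table method [3].

**Algorithm 1** SGD with lookup tables

1. *Encoding.* Compute $\mathbf x'_i=y_i\Phi(\mathbf x_i)$, where $\Phi$ is a rounded random projection to $\tilde O(D)$ dimensions, and store it. Split the coordinates into groups of $\tilde\Theta(\log S)$. For each group and each possible rounded weight vector on it, store the partial inner products with the $k$ examples of the block.
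2. Set $\mathbf w_1=0$, $\eta=\delta/(200\varepsilon)$ and $N'=\lceil120000N\rceil$.
3. For $i=1,\dots,N'$:
   - Round $\mathbf w_i$ to $\hat{\mathbf w}_i$ and obtain $\langle\hat{\mathbf w}_i,\mathbf x'_i\rangle$ from the tables. New probes are needed only on entering a block or after an update.
   - If the value is less than $1$, read $\mathbf x'_i$ and let $\mathbf w_{i+1}$ be the projection of $\mathbf w_i+\eta\mathbf x_i'$ onto the ball of radius $6B$. Otherwise let $\mathbf w_{i+1}=\mathbf w_i$.
   - Abort if there have been more than $30\varepsilon N'$ updates.
4. Return $f=\langle\bar{\mathbf w},\Phi(\cdot)\rangle$, where $\bar{\mathbf w}$ is the average of $\mathbf w_1,\dots,\mathbf w_{N'}$.

**Theorem 5.1.** *Under (3), for every encoding rule, a successful learner needs*
$$\tilde\Omega\Big(\frac Nk+\frac{ND}{k(\log S+\omega)}+\frac{\varepsilon ND}\omega\Big)\tag{4}$$
*probes. Algorithm 1 is successful and matches (4), up to powers of $\Lambda$, whenever $k\le\omega\le\log_2S$ and $S\ge c_0D^2\Lambda^4$, where $c_0$ is an absolute constant. In the protocol model, $C=\tilde O(ND/k)$ is attainable for every $k\le1/(20\varepsilon)$. The upper bounds do not need the assumption on $d$.*

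In our notation, the runtimes compared in [18] are $\tilde O(Nd)$ for SGD and $\tilde O(Md+NM)$ for SIMBA. For $k=1$, with $\log S$ and $\omega$ at most polynomial in $\Lambda$, the bound (4) becomes
$$\tilde\Omega\big(\min\{Nd,NM\}\big)=\tilde\Omega\Big(\min\Big\{\frac{B^2d}\delta\cdot\frac{R^*+\delta}\delta,\ \ \frac{B^4}\delta\Big(\frac{R^*+\delta}\delta\Big)^3\Big\}\Big).$$
This includes plain feature access, since our examples occupy $2m+2$ coordinates and each coordinate takes at most three values.

The guarantees of [18] are stated for classification error, which is a weaker goal than hinge risk. Its complexity also follows from Theorem 5.1.

**Corollary 5.2.** *Let $B\ge B_0$, $k\varepsilon\le1/40$ and $d\ge40B^2\ln^2(B/\varepsilon)$. Suppose that on every admissible distribution a learner returns, with probability at least $1/2$, a possibly randomized classifier of error at most $\varepsilon=R^*+\delta$. Then, up to powers of $\ln(B/\varepsilon)$, it needs at least*
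$$\frac{B^2}{k\varepsilon}+\frac{B^4}{k\varepsilon(\log S+\omega)}+\frac{B^4}\omega$$
*probes. This is attained with a randomized classifier when $k\le\omega\le\log_2S$ and $S\ge16c_0B^4\ln^4(B/\varepsilon)$.*

*Proof.* If $f(\mathbf x)\in[-1,1]$ is the expected prediction of a classifier, then $R_{\rm hinge}(f)$ is exactly twice its error. For the lower bound, apply Theorem 5.1 with $(0,2\varepsilon)$ in place of $(R^*,\delta)$. For the upper bound, apply it with $(\varepsilon,\varepsilon)$, clip $f$ to $[-1,1]$, and predict a random sign with that mean. □

Consider the regime $\delta=\Omega(R^*)$, on which [18] focuses. For $40B^2\Lambda^2\le d\le B^2/\delta$, SIMBA on the raw data is optimal up to logarithms, even against learners that get polynomial-size encodings of the examples, with logarithmic words, for free. For larger $d$, such encodings can remove the first term of (1) but not the second.

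Finally, for $k=1$, Algorithm 1 can be run with $\tilde O(N+\varepsilon ND)$ bits if broadcast is allowed. The learner announces $\hat{\mathbf w}$ after each update, and each example answers with one bit unless it causes an update. So the excess of $ND$ over this quantity comes entirely from having to address each example separately.

## 6 Summary

We determined, up to logarithmic factors and in the ranges stated above, the number of accesses needed to learn a linear SVM from preprocessed examples. Compared with reading a randomly projected training set:

- Storing $S$ bits per example saves at most a factor $\tilde O(\log S)$ in single-bit accesses.
- Encoding $k\le1/(20\varepsilon)$ examples together saves at most a further factor $k$.
- Neither additional data nor nonlinear predictors change these bounds.

Our results do not cover an index built on the whole training set. Such an index must be denied the labels for the question to make sense, since it could otherwise store the trained predictor. They also do not cover encodings fitted to the marginal distribution of $\mathbf x$, or give a matching probe upper bound when $k>\omega$.

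## A Deferred proofs

The published results used below are stated in Appendix B.

### A.1 The hard distributions

*Proof of Lemma 4.1.* Consider the linear predictor that equals $1$ on the filler and $\alpha+tg$ on $\mathbf x(a,b)$. Its squared norm is $1+3\alpha^2+6t^2/r^2$.

*Low noise.* Here $\kappa=1$, $B^2\le M\le121B^2$ and $\Lambda_0\le\ln44$, which give the stated inequalities. Also $2m+2\le5B^2\Lambda+4\le d$. The predictor $4g-2$ has squared norm $13+2B^2/3\le B^2$. Typical negatives have $g\le1/4$ and typical positives have $g\ge3/4$, so its hinge risk under $\mathcal D_{u,v}$ is zero.

*High noise.* Here $\varepsilon/2\le p\le\varepsilon=2p-\delta$ and $p>6\delta$. Hence $s\le36/\sqrt M$ and $s<3/B$. With (3) this gives $r\le6/B$. The choice of $r$ gives $\kappa\le1/2$ and $2m+2\le640\Lambda/r^2+4\le d$. Since $\Lambda_0\le\min\{\Lambda,2\varepsilon^2/\delta^2\}$, the quantity
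$$\Gamma\ge\min\Big\{\frac M{5184\Lambda_0},\ \frac d{1300\Lambda^2}\Big\}$$
is both $\Omega(B^2)$ and $\Omega(D/\Lambda^2)$.

Take $t=Br/3\le2$ and $f^*=1-t(\kappa+\frac14-g)$. Its squared norm is at most $4+2B^2/3\le B^2$. On typical common examples $f^*\ge1$. On typical rare examples $f^*\le1$. On typical negative examples $f^*\ge1-t(\kappa+\frac12)\ge-1$.

So the loss vanishes on typical common examples, and equals $1-yf^*$ on typical rare and negative ones. The mean of $1-yf^*$ is $t/4$ on the rare type and $2-t(\kappa+\frac14)$ on the negative type. Removing the atypical examples changes the total by at most $(1+B)\tau\le\delta$. Therefore
$$R_{\rm hinge}(f^*)\le p\big(2-t(\kappa+\tfrac14)\big)+\frac{qt}4+\delta=2p-\frac{pt\kappa}2+\delta=R^*,$$
where we used $pt\kappa/2=pBs/6=3\delta$ and $2p=R^*+2\delta$. □

*Proof of Lemma 4.2.* Clipping to $[-1,1]$ does not increase the hinge loss, so assume $|f|\le1$. Define
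$$\varphi(b)=\mathbb E_a\,\frac{1-f(\mathbf x(a,b))}2\in[0,1],\qquad\mu=\mathbb E_b\,\varphi(b),$$
with $a,b$ uniform, and write $\mathsf T_s\varphi(v)=\mathbb E_{b\sim\mathcal N_s(v)}\varphi(b)$.

Suppose that $f$ has risk at most $\varepsilon$ under $\mathcal D_{u,v}$. Its risk under $P_{u,v}$ is then at most $\varepsilon+2\tau\le2p-\delta/2$. Counting only negative and rare examples gives
$$2p(1-\mu)+2q\,\mathsf T_s\varphi(v)\le2p-\delta/2 .$$
Since $1+2\kappa\ge e^\kappa$ for $\kappa\in[0,1]$, it follows that
$$\mu\ge\frac\delta{4p}\ge e^{-\Lambda_0}\qquad\text{and}\qquad\mathsf T_s\varphi(v)\le\frac\mu{1+2\kappa}\le\mu e^{-\kappa}.$$
The first condition does not involve $v$, so we may assume that it holds.

Let $\theta=\kappa/(2\Lambda_0)\le1/2$, $\alpha=1/(1+\theta)$ and $\lambda=\Gamma/(4\kappa)$. For large $B_0$ we have $\Gamma\ge12$, and so
$$s^2(1+\lambda)\le\frac{s^2\Gamma}{3\kappa}=\frac{2\theta}3\le1-\alpha .$$
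Lemma B.2 and the inequality $\varphi^\alpha\ge\varphi$ give
$$\|\mathsf T_s\varphi\|_{-\lambda}\ge\|\varphi\|_\alpha\ge\mu^{1+\theta}\ge\mu e^{-\kappa/2}.$$
Markov's inequality for $(\mathsf T_s\varphi)^{-\lambda}$ now yields $\Pr_v(\mathsf T_s\varphi(v)\le\mu e^{-\kappa})\le e^{-\lambda\kappa/2}=e^{-\Gamma/8}$. □

### A.2 The information inequalities

*Proof of Lemma 4.3.* Fix $u$ and $z$. Let $Q_v$ be the law of $\Pi$ given $v$, and let $v^j$ be $v$ with coordinate $j$ flipped. Independence of the coordinates of $v$, followed by convexity of the divergence, gives
$$I(v;\Pi)\le\sum_jI(v_j;\Pi\mid v_{-j})\le\frac12\,\mathbb E_v\sum_j\mathrm{KL}(Q_v\|Q_{v^j}).\tag{5}$$

Now fix $v$ as well. The likelihood ratio of block $\beta$ under $v^j$ against $v$ is
$$\Psi_{\beta j}=\prod_{i\text{ rare in }\beta}\frac{1-sv_jb_i(j)}{1+sv_jb_i(j)} .$$
It has mean $1$ and depends only on $Y_{\beta j}$, the $j$-th coordinates of the vectors in $Y_\beta$. Since $\ell s\le1/8$, we have $|\Psi_{\beta j}-1|\le e^{16\ell s/7}-1\le3\ell s<1/2$.

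The blocks are independent, and each event $\{\Pi=\pi\}$ is a product of events about single blocks. Therefore
$$\frac{Q_{v^j}(\pi)}{Q_v(\pi)}=\prod_\beta\big(1+\Delta_{\beta j}(\pi)\big),\qquad\Delta_{\beta j}(\pi)=\mathbb E[\Psi_{\beta j}\mid\Pi=\pi]-1 .$$
We have $\mathbb E\Delta_{\beta j}=0$, and $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$. So $\mathrm{KL}(Q_v\|Q_{v^j})\le\sum_\beta\mathbb E\Delta_{\beta j}^2$.

Next, $|\Delta_{\beta j}(\pi)|$ is at most $3\ell s$ times the $\ell_1$ distance between the posterior and prior laws of $Y_{\beta j}$. By Pinsker's inequality, $\mathbb E\Delta_{\beta j}^2\le18\ell^2s^2I(Y_{\beta j};\Pi)$. The variables $Y_{\beta j}$ are independent over $j$, so $\sum_jI(Y_{\beta j};\Pi)\le I(Y_\beta;\Pi)$. Substituting into (5) finishes the proof. □

We record the conversation with block $\beta$ as a word over four letters, each giving a bit and its direction. Let $W_\beta$ be its prefix of length $\bar C_\beta$. Appending an end marker gives a prefix-free code over five letters. Hence, under any distribution,
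$$H(W_\beta)\le(1+\mathbb E\bar C_\beta)\ln5\le2+2\,\mathbb E\bar C_\beta.\tag{6}$$

*Proof of Lemma 4.4.* We build a two-party protocol in which one party plays block $\beta$ and the other plays everyone else, as in [22]. Alice holds $(u,v)$. Bob holds $(a,b)$, and takes example $i$ to be $(\mathbf x(a,b),+1)$.

Alice privately draws all the other examples from $P_{u,v}$. She sends Bob the list $G$ of the other $k-1$ examples of block $\beta$, with their types. She then simulates the learner and the other blocks, while Bob answers for block $\beta$. They stop after $L$ letters or when the learner halts. Their transcript is $(G,W_\beta)$.

Let $Q_{\rm c}$, $Q_{\rm r}$ and $Q_0$ be its laws when $(a,b)$ is drawn as a common example, as a rare example, and uniformly and independently of $(u,v)$. Let $t_{\rm c}$ and $t_{\rm r}$ be the means of $\bar C_\beta$ under $Q_{\rm c}$ and $Q_{\rm r}$. These are the two conditional expectations in the lemma.

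The message $G$ is long, but it carries little information. Its examples are independent given $(u,v)$. Each is common or rare with probability at most $1/k$, and in that case its law has divergence at most $mr^2$ from the uniform one. Otherwise its law does not depend on $(u,v)$. Hence
$$I(G;u,v)\le\frac{k-1}k\,mr^2\le\Lambda'-2 .$$

To compare $Q_{\rm c}$ with $Q_0$, regard $(u,a)$ as the inputs, and $v$ and $b$ as private randomness. Since $G$ is independent of $a$ given $u$, the transcript has information at most $I(G;u,v)+H(W_\beta)$ about the inputs. To compare $Q_{\rm r}$ with $Q_0$, do the same with inputs $(v,b)$, and recall that $s\le r$. Lemma B.1 and (6) give
$$\mathrm{KL}(Q_{\rm c}\|Q_0)\le r^2(\Lambda'+2t_{\rm c}),\qquad\mathrm{KL}(Q_{\rm r}\|Q_0)\le r^2(\Lambda'+2t_{\rm r}).$$

Let $h^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$, which is at most $\mathrm{KL}(P\|Q)$. The triangle inequality for $h$ gives $h^2(Q_{\rm r},Q_{\rm c})\le4r^2(\Lambda'+t_{\rm c}+t_{\rm r})$. Pointwise, $Q_{\rm r}\le2Q_{\rm c}+2(\sqrt{Q_{\rm r}}-\sqrt{Q_{\rm c}})^2$. Multiplying by $\bar C_\beta\in[0,L]$ and summing, we get
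$$t_{\rm r}\le2t_{\rm c}+8Lr^2(\Lambda'+t_{\rm c}+t_{\rm r})\le2t_{\rm c}+\tfrac12(\Lambda'+t_{\rm c}+t_{\rm r}).$$
Rearranging gives $t_{\rm r}\le5t_{\rm c}+\Lambda'$. □

### A.3 The main theorem

*Proof of Theorem 4.5.* All the claimed bounds are $O(ND/k)$, and $n\le U\le C$. So we may assume that $nk\le ND\le e^{4\Lambda}$.

**Reductions.** The blocks are i.i.d. and follow the same rule. We may therefore number them in order of first contact, so that only blocks $1,\dots,n$ are used. Draw $u,v$ uniformly, and fix all random bits of the protocol so that its average success probability is still at least $1/2$.

Now feed the protocol examples from $P_{u,v}$, while still judging its output under $\mathcal D_{u,v}$. This reduces the success probability by at most $nk\tau\le2e^{-\Lambda}\le1/8$.

If $\ell=k$, then $Z$ is always uncrowded. Otherwise, since $kq\le3/20$ and $nkq\le3M^2$, it is crowded with probability at most
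$$n(kq)^{\ell+1}\le3M^2(3/20)^\ell\le1/8 .$$
So with probability at least $1/4$, the protocol succeeds and $Z$ is uncrowded.

**Information needed.** Fix $u,z$, and let $\pi_{u,z}$ be the conditional success probability. The vector $v$ is still uniform. If $v$ were independent of $\Pi$, Lemma 4.2 would bound the success probability by $e^{-\Gamma/8}$. Data processing, applied to the success event, gives $I_{u,z}(v;\Pi)\ge\pi_{u,z}\Gamma/8-\ln2$.

Let $J_\beta=I_{u,v,z}(Y_\beta;\Pi)$ if $z$ is uncrowded, and $J_\beta=0$ otherwise. Averaging over $u$ and the uncrowded $z$, and using Lemma 4.3, we get for large $B_0$
$$\frac\Gamma{64}\le\frac\Gamma{32}-\ln2\le9\ell^2s^2\,\mathbb E\sum_\beta J_\beta .$$
Since $s^2=O(1/M)$, this means
$$\mathbb E\sum_\beta J_\beta=\Omega(M\Gamma/\ell^2).\tag{7}$$

**Information obtained.** We bound the left side of (7) in three ways. Note that $J_\beta=0$ unless block $\beta$ has a rare example. Given $(u,v,z)$ the blocks are independent, so
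$$J_\beta\le I_{u,v,z}(Y_\beta;\Pi\mid X_{-\beta}),$$
where $X_{-\beta}$ denotes the other blocks.

*The bound on $n$.* We have $J_\beta\le\ell m$, and the expected number of rare examples is $nkq$. So $\mathbb E\sum_\beta J_\beta\le3\ell mnk\varepsilon$. Since $m=O(\Lambda^2\Gamma)$, (7) gives $n=\Omega(N/(k\Lambda^5))$.

*The bound on $U$.* Given $X_{-\beta}$, the replies of block $\beta$ determine $\Pi$, and the possible reply strings form a prefix-free set. So $J_\beta$ is at most the expected number of these replies, and $\mathbb E\sum_\beta J_\beta\le U$. By (7), $U=\Omega(MD/\Lambda^4)$, and $M=\varepsilon N$.

*The bound on $C$.* Given $X_{-\beta}$, the word $W_\beta$ determines $\Pi$ whenever it has fewer than $L$ letters. In the remaining case, the entropy left in $Y_\beta$ is at most $\ell m$ for uncrowded $z$. By (6) and Markov's inequality, with $u,v,z$ fixed,
$$J_\beta\le2+2\,\mathbb E\bar C_\beta+\ell m\Pr(\bar C_\beta=L)\le O(\ell\Lambda)\,(1+\mathbb E\bar C_\beta).$$
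Let $\beta(i)$ be the block of example $i$. Sum this bound over the rare examples, average, and apply Lemma 4.4:
$$\mathbb E\sum_\beta J_\beta\le O(\ell\Lambda)\,q\sum_{i=1}^{nk}\Big(\Lambda'+\mathbb E[\bar C_{\beta(i)}\mid Z_i=\text{common}]\Big).$$

Let $K_\beta$ be the number of common examples in block $\beta$. The common type has probability at least $4/(5k)$, so
$$\sum_i\mathbb E[\bar C_{\beta(i)}\mid Z_i=\text{common}]\le\frac{5k}4\,\mathbb E\sum_\beta K_\beta\bar C_\beta\le\frac{5k}4\,C\;\mathbb E\max_\beta K_\beta .$$
If $k=1$, the maximum is at most $1$. In general $\mathbb Ee^{K_\beta}\le(1+(e-1)/k)^k\le e^2$, and so $\mathbb E\max_\beta K_\beta\le2+\ln n\le2+4\Lambda$. In both cases the expected maximum is at most $\Lambda'$.

Using $n\le C$, we conclude that $\mathbb E\sum_\beta J_\beta=O(\ell\Lambda\Lambda'k\varepsilon C)$. With (7),
$$C=\Omega\Big(\frac{N\Gamma}{k\,\ell^3\Lambda\Lambda'}\Big)=\Omega\Big(\frac{ND}{k\Lambda^7}\Big).$$
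If $k=1$ and $R^*\le10\delta$, then $\ell=1$, $\Lambda'=2$, $N\ge B^2/\delta$ and $\Gamma=\Omega(B^2)$. The first expression is then $\Omega(B^4/(\delta\Lambda))$. □

### A.4 The tradeoff

*Proof of Theorem 5.1.* The lower bound follows from Theorem 4.5 and (2). It remains to specify and analyze Algorithm 1.

**The feature map.** Let $\theta=\delta/(32\varepsilon)$ and $d'=\min\{d,\lceil c_1M\Lambda\rceil\}$, where $c_1$ is a large constant. If $d'=d$, let $A$ be the identity. Otherwise let $A$ be the Gaussian matrix of Lemma B.3.

To *round* a vector means to round each coordinate toward zero to a multiple of $\zeta=\delta/(200B\sqrt{d'})$. Let $\Phi(\mathbf x)$ be the rounding of $A\mathbf x$ if $\|A\mathbf x\|\le2$, and zero otherwise. Put $F(\mathbf w)=\mathbb E[1-y\langle\mathbf w,\Phi(\mathbf x)\rangle]_+$.

Let $\mathbf w^*$ witness admissibility. Call $\mathbf x$ *distorted* if $\|A\mathbf x\|>2$ or $|\langle A\mathbf w^*,A\mathbf x\rangle-\langle\mathbf w^*,\mathbf x\rangle|>\theta$. For large $c_1$, the failure probability in Lemma B.3 with $\gamma=\theta/B$ is at most $e^{-3\Lambda}$. By Markov's inequality, with probability at least $3/4$ over $A$, we have $\|A\mathbf w^*\|\le2B$ and the distorted points have mass at most $e^{-2\Lambda}$. Fix such an $A$.

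On undistorted points, $\langle A\mathbf w^*,\Phi(\mathbf x)\rangle$ is within $2\theta$ of $\langle\mathbf w^*,\mathbf x\rangle$. The vector $\mathbf w^\circ=A\mathbf w^*/(1-2\theta)$ has norm at most $3B$. On these points its hinge loss is at most that of $\mathbf w^*$ divided by $1-2\theta$. Therefore
$$F(\mathbf w^\circ)\le\frac{R^*}{1-2\theta}+(1+6B)e^{-2\Lambda}\le R^*+\frac\delta4.\tag{8}$$

**Risk and number of updates.** Consider the run without the abort rule. Let $e_i$ indicate an update at step $i$, let $K=\sum_ie_i$, and let $F_i(\mathbf w)=[1-\langle\mathbf w,\mathbf x_i'\rangle]_+$. Telescoping $\|\mathbf w_i-\mathbf w\|^2$ as in [23] gives, for every $\|\mathbf w\|\le6B$,
$$\sum_ie_i\langle\mathbf w-\mathbf w_i,\mathbf x_i'\rangle\le\frac{18B^2}\eta+2\eta K\le0.03\,\delta N'+2\eta K.\tag{9}$$

Rounding $\mathbf w_i$ changes its inner product with $\mathbf x'_i$ by at most $\delta/100$. With $\mathbf w=2\mathbf w^\circ$, each update thus contributes at least $1-\delta/100-2F_i(\mathbf w^\circ)$ to the left side of (9). Hence $0.98K\le2\sum_iF_i(\mathbf w^\circ)+0.03\,\delta N'$, and by (8), $\mathbb EK\le3\varepsilon N'$.

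Whether or not an update occurs,
$$F_i(\mathbf w_i)-F_i(\mathbf w)\le e_i\langle\mathbf w-\mathbf w_i,\mathbf x'_i\rangle+\delta/100 .$$
Together with (9) and convexity, this gives
$$\mathbb EF(\bar{\mathbf w})-\min_{\|\mathbf w\|\le6B}F(\mathbf w)\le0.03\,\delta+6\eta\varepsilon+0.01\,\delta=0.07\,\delta .$$
By Markov's inequality, with probability at least $0.8$ the excess is at most $0.7\delta$ and $K\le30\varepsilon N'$. In that case the algorithm does not abort, and $F(\bar{\mathbf w})\le R^*+\delta$ by (8). The overall success probability is at least $0.75\cdot0.8>1/2$.

**Space and probes.** A rounded coordinate takes $\nu=O(\Lambda)$ bits. Use groups of $\lfloor\log_2S/(2\nu)\rfloor$ coordinates, so that $\hat{\mathbf w}$ has at most $\sqrt S$ possible values on each group.

A partial inner product is a multiple of $\zeta^2$ of magnitude at most $12B$, so it takes $O(\nu)$ bits. As $k\le\omega$, the $k$ products in one table entry fit in $O(\nu)$ cells. Each $\mathbf x_i'$ takes $\lceil d'\nu/\omega\rceil$ cells. A block thus uses $O(d'\nu\sqrt S)=O(D\Lambda^2\sqrt S)$ cells, which is at most $S$ for large $c_0$.

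Evaluating $\hat{\mathbf w}$ on a whole block costs $O(\nu+d'\nu^2/\log S)$ probes. If the group size is zero, then $k\le\log_2S<2\nu$. In that case we omit the tables and read the block directly, within the same bound. There are at most $\lceil N'/k\rceil+30\varepsilon N'+1=O(N/k)$ evaluations, and $O(\varepsilon N)$ examples are read for updates. The total number of probes is
$$\tilde O\Big(\frac Nk+\frac{ND}{k\log S}+\frac{\varepsilon ND}\omega\Big),$$
which matches (4) because $\omega\le\log_2S$.

In the protocol model, the learner performs an evaluation by sending $\hat{\mathbf w}$. The block returns its next example that causes an update, or reports that there is none. This takes $\tilde O(D)$ bits per evaluation, so $C=\tilde O(ND/k)$. □

## B Tools from information theory and probability

The first tool is inequality (10) of [16], which follows from Theorems 4 and 5 there and builds on [19]. We need it only for the law of the transcript.

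**Lemma B.1.** *Let Alice and Bob hold $X,Y\in\{\pm1\}^m$ and run an interactive protocol, possibly with private randomness, with transcript $\Pi$. Let $Q^\rho$ be the law of $\Pi$ when $X$ is uniform and $Y\sim\mathcal N_\rho(X)$. Then*
$$\mathrm{KL}(Q^\rho\|Q^0)\le\rho^2\,I(\Pi;X,Y),$$
*where the mutual information is computed under correlation $\rho$.*

The second is Borell's reverse hypercontractive inequality [6]; see also [21]. We write $\|\varphi\|_\alpha=(\mathbb E\varphi^\alpha)^{1/\alpha}$ under the uniform measure.

**Lemma B.2.** *Let $\varphi:\{\pm1\}^m\to[0,\infty)$, and let $\alpha'<\alpha<1$ be nonzero. If $s\ge0$ and $s^2\le(1-\alpha)/(1-\alpha')$, then $\|\mathsf T_s\varphi\|_{\alpha'}\ge\|\varphi\|_\alpha$.*

The third is the standard inner-product form of the Johnson–Lindenstrauss lemma (cf. [4]). It follows by polarization from $\Pr(|\chi^2_{d'}/d'-1|>\gamma)\le2e^{-d'\gamma^2/8}$.

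**Lemma B.3.** *Let $A\in\mathbb R^{d'\times d}$ have independent Gaussian entries of mean $0$ and variance $1/d'$. For $\mathbf x,\tilde{\mathbf x}$ in the unit ball and $0<\gamma<1$,*
$$\Pr\big(|\langle A\mathbf x,A\tilde{\mathbf x}\rangle-\langle\mathbf x,\tilde{\mathbf x}\rangle|>\gamma\big)\le4e^{-d'\gamma^2/8}.$$
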